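\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}

\title{Interventional TreeSHAP from Efficiency:\\ A Proof by Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interventional TreeSHAP computes exact Shapley values of tree ensembles from a
closed formula for the contribution of one leaf. Laberge and Pequignot proved this
formula through a chain of lemmas. Other derivations count orderings of the
features, evaluate a Beta integral, or pass to the M\"obius transform. We give a
proof that needs none of these. The Shapley value of a leaf involves a single sum
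of weights, and the same sum appears in a plain vote among the features of that
leaf. The voters' shares add up to one, which determines the sum. The argument also
covers Shapley-Taylor indices and groups of features.
\end{abstract}

\noindent\textbf{Keywords:} TreeSHAP, Shapley Values, Efficiency, Voting Games,
Decision Trees

\section{Introduction}

Tree ensembles \citep{breiman2001,friedman2001} are standard models for tabular
data, and their predictions are commonly explained by giving each feature its
Shapley value \citep{shapley1953,lundberg2017}. This value is defined by a sum with
exponentially many terms. Interventional TreeSHAP \citep{lundberg2020} avoids the
sum by using one explicit number per leaf and feature. \citet{laberge2022} proved
these numbers correct in their main result, the Complexity Reduction Theorem. Their
proof rests on three lemmas: one deletes dummy players one at a time through a
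recurrence for the Shapley weights, one identifies the dummies of a leaf, and one
finds the only remaining coalition that reaches the leaf.

The formula has several other proofs. It appeared before TreeSHAP in the work of
\citet{ieong2005}, as the Shapley value of a rule with positive and negative
literals. Their argument counts orderings of the players, and it is the simplest
earlier proof that we know. \citet{zern2023} describe a leaf as the indicator of an
interval of coalitions, a description we also use. More recently, \citet{nadel2026}
derive the formula from the fact that null players can be deleted,
\citet{thies2026} treat general interaction indices through the M\"obius transform,
and \citet{boetius2026} evaluate the underlying sum of weights with a Beta function
identity.

We obtain that sum from one linear equation, by applying the Efficiency property to
a vote. The ingredients are classical. Shapley values of voting games go back to
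\citet{shapleyshubik1954}, and it is well known that Efficiency singles out the
Shapley weights among all weights depending only on coalition size
\citep{dubey1981,weber1988}. The fact that dummies do not affect the other players,
which our computation reproves along the way, is already in \citet{shapley1953};
see also \citet{derks1999}. None of these results is assumed below. To our
knowledge, the use of a vote to evaluate a leaf is new; the theorems themselves are
not. We make two contributions.
\begin{enumerate}
  \item We prove the whole Complexity Reduction Theorem by substituting two games
  into one identity. The proof has no auxiliary lemma, ordering, probability,
  integral or induction. It uses the Shapley weights only through Efficiency.
  \item We deduce in a few lines each the correctness of the algorithm and the two
  extensions of \citet{laberge2022}.
\end{enumerate}

\textbf{Sections \ref{sec:shapley}} and \textbf{\ref{sec:trees}} fix the
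definitions, in notation close to that of \citet{laberge2022}.
\textbf{Section \ref{sec:main}} contains the proof and compares it with earlier
ones. \textbf{Sections \ref{sec:taylor}} and \textbf{\ref{sec:groups}} treat
Shapley-Taylor indices and groups of features, and \textbf{Section \ref{sec:end}}
concludes.

\section{Shapley Values as Feature Attributions}\label{sec:shapley}

\subsection{Games and Efficiency}

Let $d\geq1$ and $[d]:=\{0,\dots,d-1\}$. A \emph{game} is a function
$\nu:2^{[d]}\to\R$. Player $i$ is a \emph{dummy} if $\nu(S\cup\{i\})=\nu(S)$ for
every $S$.

\begin{definition}[Shapley Values \citep{shapley1953}]\label{def:shapley}
For $i\in[d]$,
\[
  \phi_i(\nu):=\sum_{S\subseteq[d]\setminus\{i\}}
  W(|S|,d)\big(\nu(S\cup\{i\})-\nu(S)\big),
  \qquad
  W(k,d):=\frac{k!\,(d-k-1)!}{d!}=\frac{1}{d\binom{d-1}{k}}.
\]
\end{definition}

The formula is linear in $\nu$ and gives $0$ to every dummy. The one further
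property we need is \textbf{Efficiency}:
\begin{equation}\label{eq:eff}
  \sum_{i\in[d]}\phi_i(\nu)=\nu([d])-\nu(\emptyset).
\end{equation}
This is one of the axioms that define the value, and it can also be checked
directly. On the left, a payoff $\nu(S)$ with $|S|=s$ is added $s$ times with
weight $W(s-1,d)$ and subtracted $d-s$ times with weight $W(s,d)$. Each of these
two groups, if nonempty, has total weight $1/\binom ds$. So everything cancels
except $\nu([d])-\nu(\emptyset)$.

\subsection{The Game of a Model}

Fix an input $\bm x\in\R^d$ and a baseline $\bm z\in\R^d$. For $S\subseteq[d]$, let
$\bm r_S$ be the vector that agrees with $\bm x$ on $S$ and with $\bm z$ elsewhere.

\begin{definition}[Baseline Interventional Game \citep{sundararajan2020many}]
The game of a model $h:\R^d\to\R$ is $S\mapsto h(\bm r_S)$. Its Shapley values are
written $\phi_i(h,\bm x,\bm z)$.
\end{definition}

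\section{Decision Trees}\label{sec:trees}

\begin{definition}[Decision Tree]
A decision tree is a finite rooted tree with node set $N$ and leaf set $L$. Each
leaf $l$ carries a value $v_l\in\R$. Each internal node $n$ carries a feature
$i_n\in[d]$ and a threshold $\gamma_n\in\R$, and has two outgoing edges. For such
an edge $e$ we put $i_e:=i_n$, and we put
$R_e(\bm y):=\one(y_{i_n}\leq\gamma_n)$ if $e$ is the left edge and
$R_e(\bm y):=\one(y_{i_n}>\gamma_n)$ if it is the right edge.
\end{definition}

We say that $\bm y$ \emph{flows through} $e$ when $R_e(\bm y)=1$. A
\emph{maximal path} runs from the root to a leaf. Every input flows through all
edges of exactly one maximal path, and the tree returns the value at its end. The
function computed by the tree is therefore
\[
  h=\sum_{P\text{ maximal}}h_P,
  \qquad h_P(\bm y):=v_l\prod_{e\in P}R_e(\bm y),
\]
where $l$ is the leaf of $P$.

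\section{Interventional TreeSHAP}\label{sec:main}

An ensemble is a linear combination of trees, hence of functions $h_P$. By
linearity, it suffices to find the Shapley values of one $h_P$.

\subsection{Shapley Values of One Path}

The test $R_e$ reads only coordinate $i_e$. Thus $R_e(\bm r_S)$ equals
$R_e(\bm x)$ if $i_e\in S$, and $R_e(\bm z)$ otherwise. This gives the last column
of the following table, whose other columns define the four edge types of
\citet{laberge2022}:
\begin{equation}\label{eq:types}
\begin{array}{c|cc|c}
  \text{type of }e & R_e(\bm x) & R_e(\bm z) & R_e(\bm r_S)\\ \hline
  \mathsf X & 1 & 0 & \one(i_e\in S)\\
  \mathsf Z & 0 & 1 & \one(i_e\notin S)\\
  \mathsf F & 1 & 1 & 1\\
  \mathsf B & 0 & 0 & 0
\end{array}
\end{equation}

\begin{definition}[Live Path]
For a path $P$ starting at the root, let
\[
  S_X:=\{i_e: e\in P\text{ of type }\mathsf X\},\quad
  S_Z:=\{i_e: e\in P\text{ of type }\mathsf Z\},\quad
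  S_{XZ}:=S_X\cup S_Z.
\]
The path is \emph{live} if it has no edge of type $\mathsf B$ and
$S_X\cap S_Z=\emptyset$.
\end{definition}

By \eqref{eq:types}, $\bm r_S$ flows through all of $P$ exactly when $P$ has no
edge of type $\mathsf B$, $S$ contains $S_X$, and $S$ avoids $S_Z$. If a maximal
path is not live, no $S$ qualifies, so its game and its Shapley values are zero.
If it is live, its game is
\begin{equation}\label{eq:leaf}
  h_P(\bm r_S)=v_l\,\one(S\cap S_{XZ}=S_X).
\end{equation}

\begin{theorem}[Complexity Reduction \citep{laberge2022}]\label{thm:main}
Let $P$ be a live maximal path with leaf $l$, and let $m:=|S_{XZ}|$. Every feature
outside $S_{XZ}$ is a dummy and has Shapley value $0$. For $i\in S_{XZ}$,
\begin{align}
  \phi_i(h_P,\bm x,\bm z)
  &=\sum_{T\subseteq S_{XZ}\setminus\{i\}}
    W(|T|,m)\big(h_P(\bm r_{T\cup\{i\}})-h_P(\bm r_T)\big)\label{eq:reduced}\\
  &=\begin{cases}
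      W(|S_X|-1,m)\,v_l & \text{if } i\in S_X,\\
      -W(|S_X|,m)\,v_l & \text{if } i\in S_Z.
    \end{cases}\label{eq:closed}
\end{align}
In particular, given $S_X$, $S_Z$ and a table of $W$, each value costs
$\mathcal O(1)$ operations.
\end{theorem}

\begin{proof}
Let $\nu$ be any game in which $\nu(S)$ depends only on $S\cap S_{XZ}$. Players
outside $S_{XZ}$ are dummies and get $0$. For $i\in S_{XZ}$, collect the terms of
\textbf{Definition \ref{def:shapley}} that have the same $T=S\cap S_{XZ}$:
\begin{equation}\label{eq:collect}
  \phi_i(\nu)=\sum_{T\subseteq S_{XZ}\setminus\{i\}}
  w_{|T|}\big(\nu(T\cup\{i\})-\nu(T)\big),
  \qquad
  w_k:=\sum_{U\subseteq[d]\setminus S_{XZ}}W(k+|U|,d).
\end{equation}
The numbers $w_0,\dots,w_{m-1}$ depend neither on $i$ nor on $\nu$. We use
\eqref{eq:collect} twice.

\emph{The vote.} For $0\leq k<m$, take $\nu(S)=\one(|S\cap S_{XZ}|>k)$. The
difference in \eqref{eq:collect} is $1$ if $|T|=k$ and $0$ otherwise, so each of
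the $m$ voters gets $\binom{m-1}{k}w_k$. By Efficiency,
\[
  m\binom{m-1}{k}w_k=1,\qquad\text{that is,}\qquad w_k=W(k,m).
\]

\emph{The leaf.} Now take the game \eqref{eq:leaf}. Then \eqref{eq:collect} is
\eqref{eq:reduced}. Among the subsets of $S_{XZ}$, the set $S_X$ has payoff $v_l$
and all others have payoff $0$. This set occurs once in \eqref{eq:reduced}: as
$T\cup\{i\}$ if $i\in S_X$, and as $T$ if $i\in S_Z$. This gives \eqref{eq:closed}.
\end{proof}

As an example, let $d=100$, $\bm x=(1,\dots,1)$, $\bm z=-\bm x$, and
\[
  h_P(\bm y)=\one(y_0>0)\,\one(y_1>0)\,\one(y_2\leq0).
\]
Here $S_X=\{0,1\}$ and $S_Z=\{2\}$, so $\phi_0=\phi_1=w_1$ and $\phi_2=-w_2$. Each
$w_k$ is a sum of $2^{97}$ weights. In a majority vote among three players, each
gets $2w_1$, so $w_1=1/6$. In a vote requiring unanimity, each gets $w_2$, so
$w_2=1/3$. The attributions are $(1/6,\,1/6,\,-1/3,\,0,\dots,0)$.

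\subsection{Comparison with Earlier Proofs}

By \eqref{eq:collect}, the case $v_l=1$, $|S_X|=k+1$, $i\in S_X$ of the theorem
says precisely that $w_k=W(k,m)$. Every proof has to establish this identity in
some form. \citet{laberge2022} iterate the recurrence
$W(k,d)+W(k+1,d)=W(k,d-1)$, once for each dummy. \citet{boetius2026} use the Beta
function and the binomial theorem.

The closest competitor is the argument of \citet{ieong2005}. Like ours, it must
recognize the game \eqref{eq:leaf} and locate the coalition at which $i$ changes
the payoff. Written out from \textbf{Definition \ref{def:shapley}}, it also
introduces orderings of the players and counts them three times:
\begin{enumerate}
  \item the orderings of $[d]$ in which $i$ has a given set of predecessors, to
  turn $\phi_i$ into an average over orderings;
  \item the orderings of $[d]$ that induce a given ordering of $S_{XZ}$, to discard
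  the dummies;
  \item the orderings of $S_{XZ}$ in which $i$ changes the payoff.
\end{enumerate}
The first count is a textbook fact, as Efficiency is for us. We replace the other
two by a regrouping of the defining sum and one count, that of the $k$-subsets of
an $(m-1)$-set. Nothing involving the dummies is ever counted.

The ordering proof is already short, so the gain over it lies less in length than
in what has to be known. It needs the exact values of the weights $W(\cdot,d)$,
and ours does not. Our proof remains valid word for word if these weights are
replaced by unknown numbers for which \eqref{eq:eff} holds in every game. The case
$S_{XZ}=[d]$ then shows that those numbers are the Shapley weights. The factorials
are thus a conclusion of the argument.

\subsection{Traversing the Tree}

It remains to list the live maximal paths. At an internal node $n$, let $n_{\bm x}$
and $n_{\bm z}$ be the children to which $\bm x$ and $\bm z$ flow.
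\textbf{Algorithm \ref{alg:shap}} makes the same recursive calls as Algorithm 2 of
\citet{laberge2022}, with their second and third scenarios written together.

\begin{algorithm}[ht]
\caption{Interventional TreeSHAP}\label{alg:shap}
\begin{algorithmic}[1]
\Procedure{Visit}{$n,S_X,S_Z$}
  \If{$n\in L$}
    \State add the value \eqref{eq:closed}, with $l=n$, to $\phi_i$ for each
           $i\in S_X\cup S_Z$
  \ElsIf{$n_{\bm x}=n_{\bm z}$}
    \State \Call{Visit}{$n_{\bm x},S_X,S_Z$}
  \Else
    \State \textbf{if} $i_n\notin S_Z$ \textbf{then}
           \Call{Visit}{$n_{\bm x},S_X\cup\{i_n\},S_Z$}
    \State \textbf{if} $i_n\notin S_X$ \textbf{then}
           \Call{Visit}{$n_{\bm z},S_X,S_Z\cup\{i_n\}$}
  \EndIf
\EndProcedure
\State $\bm\phi\gets\bm0$
\State \Call{Visit}{root, $\emptyset,\emptyset$}
\State \Return $\bm\phi$
\end{algorithmic}
\end{algorithm}

\begin{corollary}[Correctness]
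\textbf{Algorithm \ref{alg:shap}} returns $\bm\phi(h,\bm x,\bm z)$. Given a table
of $W$, it takes $\mathcal O(|N|+|L|d)$ operations.
\end{corollary}

\begin{proof}
Describe a path from the root by its last node and its sets $S_X,S_Z$. The first
call describes the empty path, which is live. Suppose that a call describes a live
path ending at an internal node $n$. If $n_{\bm x}=n_{\bm z}$, the two outgoing
edges have types $\mathsf F$ and $\mathsf B$, and only the first keeps the path
live. Otherwise they have types $\mathsf X$ and $\mathsf Z$, and they keep it live
exactly when $i_n\notin S_Z$ and $i_n\notin S_X$, respectively. So the recursive
calls describe precisely the live extensions by one edge. Since prefixes of live
paths are live, each live maximal path is reached once and no other is reached.
Linearity and \textbf{Theorem \ref{thm:main}} give the result.

For the cost, keep the two sets as bit vectors with size counters, updated before
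each call and restored after it. An internal node then costs $\mathcal O(1)$ and a
leaf $\mathcal O(d)$.
\end{proof}

\section{Extension to Shapley-Taylor Indices}\label{sec:taylor}

We use the matrix form of \citet{laberge2022}, in which the interaction of a pair
is divided equally between two entries.

\begin{definition}[Shapley-Taylor Indices \citep{sundararajan2020taylor}]
Put $\Phi_{ii}(\nu):=\nu(\{i\})-\nu(\emptyset)$ and, for $i\neq j$,
\[
  \Phi_{ij}(\nu):=\sum_{S\subseteq[d]\setminus\{i,j\}}W(|S|,d)\,\nabla_{ij}(S),
  \qquad
  \nabla_{ij}(S):=\sum_{K\subseteq\{i,j\}}(-1)^{|K|}\,\nu(S\cup K).
\]
\end{definition}

\begin{theorem}[Complexity Reduction for Pairs \citep{laberge2022}]
In the setting of \textbf{Theorem \ref{thm:main}}, let $\nu$ be the game of $h_P$.
Then $\Phi_{ij}(\nu)=0$ unless $i,j\in S_{XZ}$. For $i\in S_{XZ}$,
\[
  \Phi_{ii}(\nu)=v_l\big(\one(S_X=\{i\})-\one(S_X=\emptyset)\big).
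\]
For distinct $i,j\in S_{XZ}$, with $c:=|S_X\cap\{i,j\}|$,
\[
  \Phi_{ij}(\nu)=\sum_{T\subseteq S_{XZ}\setminus\{i,j\}}W(|T|,m)\,\nabla_{ij}(T)
  =(-1)^c\,W(|S_X|-c,m)\,v_l.
\]
\end{theorem}

\begin{proof}
If $i$ or $j$ is a dummy, the terms of the definition cancel in pairs. The diagonal
entries are read from \eqref{eq:leaf}. For distinct $i,j\in S_{XZ}$, the quantity
$\nabla_{ij}(S)$ depends only on $T=S\cap S_{XZ}$. Collecting terms gives it the
same coefficient $w_{|T|}=W(|T|,m)$ as in \eqref{eq:collect}. Finally,
$\nu(T\cup K)$ equals $v_l$ when $T=S_X\setminus\{i,j\}$ and $K=S_X\cap\{i,j\}$,
and it equals $0$ otherwise.
\end{proof}

\section{Extension to Groups of Features}\label{sec:groups}

Suppose now that the tree reads $d'$ coordinates, which a map $\I:[d']\to[d]$
assigns to $d$ groups. A group might consist of the one-hot coordinates of a
categorical feature. The players are the groups, and the game of a maximal path is
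$\nu^{\I}(S):=h_P(\bm r_{\I^{-1}(S)})$ for $S\subseteq[d]$.

\begin{theorem}[Complexity Reduction for Groups \citep{laberge2022}]
If $P$ has an edge of type $\mathsf B$, or if $\I(S_X)$ meets $\I(S_Z)$, then
$\nu^{\I}=0$. Otherwise, with $m:=|\I(S_{XZ})|$,
\[
  \phi_i(\nu^{\I})=
  \begin{cases}
    W(|\I(S_X)|-1,m)\,v_l & \text{if } i\in\I(S_X),\\
    -W(|\I(S_X)|,m)\,v_l & \text{if } i\in\I(S_Z),\\
    0 & \text{otherwise.}
  \end{cases}
\]
\end{theorem}

\begin{proof}
We have $i_e\in\I^{-1}(S)$ if and only if $\I(i_e)\in S$. So the last column of
\eqref{eq:types} gives $R_e(\bm r_{\I^{-1}(S)})$ once $i_e$ is replaced by
$\I(i_e)$. That column is all we used about the edges, both for paths that are not
live and in \textbf{Theorem \ref{thm:main}}. Both conclusions therefore hold with
$\I(S_X)$ and $\I(S_Z)$ in place of $S_X$ and $S_Z$.
\end{proof}

\section{Conclusion}\label{sec:end}

A leaf and a vote among its features ignore the same players, so their Shapley
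values are built from the same coefficients. Efficiency determines these
coefficients in the vote, and the leaf uses one of them per feature. This proves
the Complexity Reduction Theorem, and with it the correctness of Interventional
TreeSHAP and the formulas for pairs and groups of features.

\end{document}
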